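# Global Attitude, Position and State Estimation under a Known State-Dependent Delay Law of Any Finite Size and Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a Lipschitz system whose state is measured as $y(t)=x(t-d(x(t)))$. The law $d$ is known, bounded and Lipschitz, but the delay is unknown because it depends on the current state. We prove that every trajectory of bounded speed is determined by a measurement window of explicit length. No excitation is required, and neither the delay nor its rate has to be small, so measurements may arrive out of order. A finite bank of predictors, tuned with bounds on the law and the speed, gives a globally and exponentially convergent observer that is robust to noise. For a rigid body in any dimension with bounded position and velocity, the observer also recovers constant velocity biases, under the same landmark condition as without delay. Observability is further proved for partially measured observable linear systems with real eigenvalues, when the delay depends on an output of bounded speed. Examples show that the law cannot be allowed to be unbounded, discontinuous or arbitrarily time-dependent.

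## I. INTRODUCTION

A landmark measurement reaches an estimator only after propagation, processing and transmission. Each of these times can depend on where the vehicle is and which way it faces. If the measurement carries no time stamp, the problem is circular: the delay is needed to predict the pose, and the pose is needed to evaluate the delay. Senejohnny and Namvar [1] designed a predictive observer for planar rigid bodies with a known constant delay below an explicit bound. They proposed state-dependent delay as the next problem.

Delays with known values are well understood. Solutions include predictor observers [2], chain and sampled-data observers [3]–[5], predictors on Lie groups [6], and parameter-estimation-based observers [7]. Less is available when the value is unknown. The observer in [8] achieves practical stability. The equivariant filter in [9] estimates a delay in inertial navigation by linearization. It is shown in [10] that trajectories with constant inertial inputs do not separate an unknown constant delay from the state.

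State-dependent delays arise in position control by echo [11] and in tracking with finite propagation speed [12]. Verriest and Ivanov [13] recover the state of a linear system when such a delay is itself the measured quantity. For state-dependent input delays, the predictor feedback of [14] is regional, because the delay rate must stay below one. We know of no global estimation result in which the delay is unmeasured, depends on the current state, and has unrestricted rate.

The contribution of this paper is to show that, for a measured state, a known bounded Lipschitz delay law is no obstruction at all.

1. For every Lipschitz system and every trajectory of bounded speed, a finite window of data determines the state, with a linear error estimate (Theorem 1). A noise-free version holds for partially measured linear systems with real eigenvalues and output-dependent delay (Theorem 2).
2. Given a speed bound, finitely many predictors yield a robust global observer with any prescribed exponential rate (Theorem 3).
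3. For bounded rigid-body motions in any dimension, attitude, position and constant velocity biases are estimated globally and exponentially, without excitation (Theorem 4). This answers the question raised in [1].

The main idea is as follows. Two different trajectories with the same measurement must follow the same path, one ahead of the other. The leader must have the larger delay at every instant. When the follower reaches the leader's former position, the leader is therefore at a point of still larger delay. Repeating this step gives a staircase that climbs forever, which a bounded law does not allow.

We take the Euclidean embedding of the kinematics from [1]. Comparing predictors over a window and refining a grid of candidates are ideas from moving-horizon and supervisory observers [15], [16].

Section II states the problem. Section III treats observability, and Sections IV and V present the observers. Section VI gives examples, and Section VII concludes. All proofs are in the Appendix.

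## II. PROBLEM STATEMENT AND PRELIMINARIES

The Euclidean norm of a vector and the Frobenius norm of a matrix are written $|\cdot|$. The nearest point of an interval $I$ is denoted by $\operatorname{sat}_I$.

### A. Rigid-body kinematics

As in [1], the attitude $R\in SO(n)$, the position $P\in\mathbb R^n$ and the body-frame landmark vectors satisfy

$$\dot R=-S(\omega)R,\qquad \dot P=-S(\omega)P+v,\qquad q_i=Rp_i-P .$$

Here $n\ge2$, the matrix $S(\omega)$ is skew-symmetric, and the landmarks $p_i$ are known. We call $X=[R\ \ P]$ a *pose*. With $U=[-S(\omega)\ \ v]$,

$$\dot X=U\,g(X),\qquad g(X)=\begin{bmatrix}R&P\\0&1\end{bmatrix}. \tag{1}$$

Let $\mathcal U$ be the space of matrices $[\Omega\ \ v]$ with $\Omega^\top=-\Omega$, and let $Q(X)$ stack the vectors $q_i$. The sensor reports $Q(X(t-d(X(t))))$ plus noise.

### B. The general model

We study

$$\dot x=f(t,x)+w(t),\qquad y(t)=x\big(t-d(x(t))\big)+\nu(t). \tag{2}$$

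The state $x\in\mathbb R^m$ is defined for $t\ge-D$, and $y$ is available for $t\ge0$. Known inputs are included in $f$. A solution of $\dot\xi=f(t,\xi)$ is called *nominal*.

**Assumption 1.** The map $f$ is measurable and locally bounded in $t$, and globally Lipschitz in $x$ uniformly in $t$. The constant $\Lambda\ge0$ satisfies

$$|\langle x-x',f(t,x)-f(t,x')\rangle|\le\Lambda|x-x'|^2 .$$

**Assumption 2.** The law $d$ is known and $L$-Lipschitz. Its values lie in a subinterval of $[0,D]$ of length $\Delta$.

**Assumption 3.** The true trajectory satisfies $|\dot x|\le V$. The disturbance and the noise satisfy $|w|\le\delta$ and $|\nu|\le\varepsilon$.

The constants $D,L,V$ are positive and otherwise arbitrary. The number

$$M=LV$$

bounds the delay rate. For $M>1$, the emission time $t-d(x(t))$ can run backward. An additional unknown jitter of size $\bar\jmath$ is covered by adding $V\bar\jmath$ to $\varepsilon$.

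The kinematics (1) satisfy Assumption 1 with $\Lambda=0$ whenever $U$ is bounded and measurable. A law defined only on poses extends to all matrices with the same Lipschitz constant and range interval [17].

### C. Preliminaries

The first lemma converts landmark data into the output in (2).

**Lemma 1.** *Suppose that the affine span of the landmarks has dimension at least $n-1$. Then there is $c_0>0$ such that $|X-X'|\le c_0|Q(X)-Q(X')|$ for all poses $X,X'$.*

Let $y(t)$ be any least-squares fit of a pose to the landmark data at time $t$. By Lemma 1, it differs from $X(t-d(X(t)))$ by at most $2c_0$ times the landmark noise.

The condition asks for two distinct landmarks in the plane, or three noncollinear ones in space. If it fails, a nontrivial rigid motion fixes every landmark, and the pose is unobservable even without delay.

The second lemma is the main tool. It concerns two signals and involves no model.

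**Lemma 2 (staircase).** *Let Assumption 2 hold. Let $z,\zeta$ be continuous on $[-D,T]$, with $z$ being $V$-Lipschitz, and put $e=|z-\zeta|$. Suppose that, for some $\gamma\ge1$ and $\eta,\rho\ge0$,*

$$e(t)\le\gamma\,(e(r)+\eta)\qquad\text{whenever }0\le t-r\le2D, \tag{3}$$

$$\big|z(t-d(z(t)))-\zeta(t-d(\zeta(t)))\big|\le\rho\qquad\text{for }t\in[0,T]. \tag{4}$$

*If $T>T_*:=D+\gamma M\Delta$, then*

$$\min_{[-D,T]}e\le\kappa\big((1+M)\rho+\eta\big),\qquad \kappa:=\frac{T-D}{T-T_*}. \tag{5}$$

## III. OBSERVABILITY

Set $\gamma=e^{2\Lambda D}$, fix $T>D+\gamma M\Delta$, and take $\kappa$ from (5). Define

$$G=e^{\Lambda(T+D)},\qquad K_1=G\kappa(1+M),\qquad K_2=G(2D\kappa+T+D).$$

**Theorem 1.** *Let Assumptions 1–3 hold. If a nominal solution $\xi$ satisfies*

$$\big|x(t-d(x(t)))-\xi(t-d(\xi(t)))\big|\le\rho\qquad\text{for }t\in[0,T],$$

*then*

$$\max_{[-D,T]}|x-\xi|\le K_1\rho+K_2\delta. \tag{6}$$

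*In particular, without noise or disturbance, $x$ is the only nominal solution that produces the measurement on $[0,T]$.*

No speed bound is imposed on $\xi$. For a rigid body, any window longer than $D+M\Delta$ suffices, whatever the motion within the speed bound.

**Remark 1.** The case $Me^{\Lambda D}<1$ is elementary. Let $\xi_\sigma$ be the nominal solution through $(t-\sigma,y(t))$. Without noise or disturbance, the iteration $\sigma\mapsto d(\xi_\sigma(t))$ contracts toward the true delay. For larger $M$, this map can have several fixed points, and one measurement no longer determines the state. Theorem 1 shows that no false candidate survives a full window.

The staircase also applies to some systems whose state is only partly measured.

**Theorem 2.** *Let $(A,C)$ be observable, let $A$ have only real eigenvalues, and let $d$ satisfy Assumption 2 on the output space. For every $V$ there is $T^\circ$ with the following property. Let $x$ and $\xi$ solve $\dot x=Ax+Bu$ on $[-D,T^\circ]$ with the same input. Suppose that $z=Cx$ is $V$-Lipschitz and that, with $\zeta=C\xi$,*

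$$z(t-d(z(t)))=\zeta(t-d(\zeta(t)))\qquad\text{on }[0,T^\circ].$$

*Then $x=\xi$.*

This includes integrator chains in which only the position is measured.

**Remark 2.** The proof of Lemma 2 uses three properties of the two emission times: they are continuous, they lie in $[t-D,t]$, and their difference equals the difference of the two values of $d$. Hence Theorems 1 and 2 also hold for a delay $\varrho(t)+d(\cdot)$ with values in $[0,D]$, where $\varrho$ is continuous and common to both trajectories. On a bounded range, this covers continuous echo delays given by $c\,(t-\tau)=|z(t)|+|z(\tau)|$, since $z(\tau)$ is the measured value.

**Remark 3.** Each landmark vector obeys $\dot q_i=-S(\omega)q_i-v$. If each landmark has its own law $d_i(q_i(t))$, for example a range-dependent one, then Theorems 1 and 3 apply to the landmarks one at a time.

## IV. PREDICTOR OBSERVER

The observer has a period $h\ge T+D$ and an integer parameter $N\ge1$. It is updated at the times $t_j=jh$, $j\ge1$, and $t_0=0$. Between updates,

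$$\dot{\hat x}=f(t,\hat x). \tag{7}$$

Let $\xi^-$ be the solution of (7) on $[t_{j-1},t_j]$ before the update at $t_j$. The residual of a nominal solution $\xi$ is

$$F_j(\xi)=\sup_{t\in[t_j-T,\,t_j]}\big|y(t)-\xi(t-d(\xi(t)))\big| .$$

The update forms $2N+1$ candidate delays,

$$\sigma_k=\operatorname{sat}_{[0,D]}\Big(d(\xi^-(t_j))+\frac kN\,LK_1F_j(\xi^-)\Big),\qquad k=-N,\dots,N. \tag{8}$$

Let $\xi_k$ be the nominal solution with $\xi_k(t_j-\sigma_k)=y(t_j)$. The new estimate is

$$\hat x(t_j)=\xi_{k^*}(t_j),\qquad k^*\in\arg\min_kF_j(\xi_k). \tag{9}$$

The grid is one-dimensional for every state dimension, and its width shrinks with the residual. Define

$$c_1=\tfrac12GMK_1^2(1+M)^2,$$

$$c_2=GK_1(1+M)(1+T+D+2MK_1+MK_2)+2K_1+K_2 .$$

These constants do not depend on $h$ or $N$.

**Lemma 3.** *Let Assumptions 1–3 hold, with $|w|\le\delta$ required only on $[t_{j-1},t_j]$. Then $E_j=|x(t_j)-\hat x(t_j)|$ satisfies*

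$$E_j\le\frac{c_1e^{\Lambda h}}{N}\,(E_{j-1}+h\delta)+c_2(\varepsilon+\delta). \tag{10}$$

**Theorem 3.** *Let Assumptions 1–3 hold. Given $\lambda>0$, take $h=T+D$ and $N\ge c_1e^{(\Lambda+\lambda)h}$. Then, for every initial estimate and all $t\ge0$, the observer (7)–(9) satisfies*

$$|x(t)-\hat x(t)|\le e^{(\Lambda+\lambda)h}\,e^{-\lambda t}\,|x(0)-\hat x(0)|+c\,(\varepsilon+\delta),$$

*where $c$ depends only on $D,\Delta,L,V,\Lambda,T$ and $\lambda$.*

The observer does not use $\varepsilon$ or $\delta$.

## V. ATTITUDE, POSITION AND BIAS ESTIMATION

We return to (1), with velocity readings

$$U_m=U+b+\mu(t),\qquad b,\ \mu(t)\in\mathcal U,\qquad |\mu|\le\bar\mu,$$

available for $t\ge-D$. The constant $b$ contains the angular and linear velocity biases. No bound on it is assumed.

Suppose that $|P|\le\bar P$ and $|U|\le\bar U$. Then $\bar g=1+\bar P$ bounds the operator norm of $g(X)$, and we take $V=\bar g\bar U$ and $\Lambda=0$. Let $y$ be the fitted pose of Section II-C, and let $\varepsilon$ bound its error.

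### A. Pose update

On $[t_{j-1},t_j]$, the observer runs (7)–(9) with

$$f(t,X)=\big(U_m(t)-\hat b_{j-1}\big)\,g(X). \tag{11}$$

All predictors share one transition matrix $\Phi\in SE(n)$ of (11), since

$$g(\xi_k(t))=\Phi(t)\,\Phi(t_j-\sigma_k)^{-1}g(y(t_j)).$$

No commutativity is needed, and the estimate is always a pose.

### B. Bias update

The measured path reveals the integral of the true velocity between two emission times, even when it is traversed out of order. To use this with noisy data, we first regularize $y$ by McShane's formula [17]. With $\ell=V(1+M)$, define entry by entry

$$Z(t)=\operatorname{sat}_{[-\bar g,\bar g]}\ \inf_{r\in[t_{j-1},t_j]}\big(y(r)+\ell\,|t-r|\big),\qquad t\in[t_{j-1},t_j].$$

For $Z=[Z_R\ \ Z_P]$, put

$$\Theta(Z)=\begin{bmatrix}Z_R^\top&-Z_R^\top Z_P\\0&1\end{bmatrix},\qquad I_j(Z)=\int_{t_{j-1}}^{t_j}\dot Z\,\Theta(Z)\,dt .$$

Let $\Pi$ be the orthogonal projection onto $\mathcal U$, and let $\hat\tau_j=t_j-d(\hat X(t_j))$ be computed after the pose update. The bias estimate on $[t_j,t_{j+1})$ is

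$$\hat b_j=\frac1{\hat\tau_j-\hat\tau_{j-1}}\left(\int_{\hat\tau_{j-1}}^{\hat\tau_j}U_m\,dt-\Pi I_j(Z)\right). \tag{12}$$

**Theorem 4.** *Suppose that the landmarks satisfy the condition of Lemma 1, that $d$ satisfies Assumption 2, and that $|P|\le\bar P$ and $|U|\le\bar U$. Choose*

$$T>D+M\Delta,\qquad h\ge\max\{T+D,\ 32\,\bar g(1+c_2)\bar UL\},\qquad N\ge c_1\max\{8,h\}.$$

*Then, for every such motion, every bias $b$, every initial pose estimate and every $\hat b_0\in\mathcal U$, the errors $\tilde X=X-\hat X$ and $\tilde b=b-\hat b$ satisfy*

$$|\tilde X(t)|+|\tilde b(t)|\le c\,2^{-t/h}\big(|\tilde X(0)|+|\tilde b(0)|\big)+c\,(\varepsilon+\bar\mu),\qquad t\ge0.$$

*The constant $c$ depends only on $n,D,\Delta,L,\bar P,\bar U,T$ and $h$.*

The theorem covers rest, uniform rotation and motions with reversals.

## VI. EXAMPLES: WHEELED MOBILE ROBOT

The examples are computed in closed form. When the heading is fixed, $x$ denotes the position of the robot.

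### A. Substituting the estimated delay can fail

Let the robot shuttle on a line, with $x=2\sin t$, $u=\dot x$ and $d(x)=2\pi+\operatorname{sat}_{[-3,3]}(x)$. The usual predictor, with the delay replaced by its estimate, is

$$\dot{\hat x}=u+k\Big(y(t)+\int_{t-d(\hat x(t))}^tu\,dr-\hat x\Big),\qquad k>0.$$

Put $\tau=t-2\pi-2\sin t$ and $e=\hat x-x$. Near $e=0$,

$$\dot e=k\big(x(\tau)-x(\tau-e)-e\big).$$

The linearization is $\dot e=k\big(2\cos(t-2\sin t)-1\big)e$. Its coefficient has mean $k(2J_1(2)-1)$, where $J_1$ is the Bessel function. Since

$$J_1(2)>1-\tfrac12+\tfrac1{12}-\tfrac1{144}>\tfrac12,$$

zero error is unstable for every gain. The observer of Theorem 3 converges on this motion.

### B. Sensor noise

Let $\dot x=(V,0)$ and $d(x)=\operatorname{sat}_{[0,D]}(D/2+Lx_2)$. For $\varepsilon\le D/(4L)$, compare

$$x(t)=(Vt,0)\qquad\text{and}\qquad x'(t)=x(t)+2\varepsilon\,(M,1).$$

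Their noise-free outputs differ by $(0,2\varepsilon)$, so noise of size $\varepsilon$ can make them equal. At each time, every estimator therefore errs by at least $\sqrt{1+M^2}\,\varepsilon$ on one of them.

Conversely, let $\Lambda=\delta=0$. By Theorem 1, any nominal solution with residual at most $\varepsilon$ has error at most $2\kappa(1+M)\varepsilon$, and $\kappa\to1$ as $T\to\infty$. Over this class of systems, the best worst-case noise gain on long windows thus lies between $\sqrt{1+M^2}$ and $2(1+M)$. The gain proved for the finite bank is larger.

### C. The assumptions on the law

Each of the following laws destroys observability.

1. *Unbounded.* Let $\dot x=1$ and $d(x)=\max\{x,0\}$. Every trajectory $x=t+c$ with $c\ge0$ gives $y\equiv0$.
2. *Discontinuous.* Let the robot spin at unit rate, and let $d$ be its heading taken in $[0,2\pi)$. The measured heading is zero for every initial heading.
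3. *Time-dependent.* Let $\dot x=1$ and $d(t,x)=1+\operatorname{sat}_{[-1,1]}(x-t)$. Every trajectory $x=t+c$ with $|c|\le1$ gives $y=t-1$.
4. *Dependent on an unmeasured state.* The system $\dot x_1=1$, $\dot x_2=-x_2$, $z=x_1+x_2$ is observable and has real eigenvalues. For small $x_2$, define $d$ near $1$ by $x_2=(d-1)e^{-d}$, and extend it to a bounded Lipschitz law. Every trajectory $(t,ce^{-t})$ with small $|c|$ gives $z(t-d)=t-1$.

## VII. CONCLUSIONS

A known bounded Lipschitz delay law preserves the observability of a measured state along every trajectory of bounded speed. Finitely many predictors recover the state globally and exponentially. For bounded rigid-body motions they also recover constant velocity biases. The bounds on $N$ and $h$ are conservative. We have not determined the shortest sufficient window for large $M$, or whether Theorem 2 needs real eigenvalues.

## APPENDIX

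### A. Proof of Lemma 1

The differences $q_i-q_1=R(p_i-p_1)$ bound the restriction of $R-R'$ to some subspace of dimension $n-1$.

The nonzero singular values of $R-R'$ are those of $I-R^\top R'$. They occur in equal pairs, because $R^\top R'\in SO(n)$. Hence the direction normal to that subspace carries at most half of $|R-R'|^2$. It follows that $|R-R'|$ is at most a constant times $|Q(X)-Q(X')|$.

The identity $P-P'=(R-R')p_1-(q_1-q_1')$ completes the proof. ∎

### B. Proof of Lemma 2

Let $e_0=\min e$. Since $\kappa\ge1$, we may assume that $e_0>(1+M)\rho$.

*Step 1: one delay is always larger.* Let $a_1,a_2$ be the functions $d\circ z$ and $d\circ\zeta$, in an order to be chosen. For $t\in[0,T]$, put

$$\tau_i(t)=t-a_i(t),\qquad s=a_1-a_2=\tau_2-\tau_1 .$$

Assumption 2 and (4) give

$$|s(t)|\le Le(t),\qquad |a_1(\tau_1(t))-a_2(\tau_2(t))|\le L\rho. \tag{13}$$

Let $r(t)=t-d(\zeta(t))\in[t-D,t]$. Since $z$ is $V$-Lipschitz, (4) also gives

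$$e(r(t))\le V|s(t)|+\rho. \tag{14}$$

Because $e_0>\rho$, the continuous function $s$ does not vanish on $[0,T]$. Choose the order so that $s>0$.

*Step 2: the staircase.* Put $\theta_0=0$, and suppose that $\theta_k\le T-D$. Since

$$\tau_1(\theta_k)\le\theta_k\le\tau_1(\theta_k+D),$$

there is $p_k\in[\theta_k,\theta_k+D]$ with $\tau_1(p_k)=\theta_k$. This uses continuity of $\tau_1$, not monotonicity. Define

$$\theta_{k+1}=\tau_2(p_k)=\theta_k+s(p_k).$$

Then $\theta_k<\theta_{k+1}\le p_k\le T$. Every step has length at least $\min_{[0,T]}s>0$, so there is a first index $\bar k$ with $\theta_{\bar k}>T-D$.

*Step 3: each rise is proportional to the step length.* By (13),

$$a_1(\theta_{k+1})-a_1(\theta_k)=s(\theta_{k+1})+a_2(\tau_2(p_k))-a_1(\tau_1(p_k))\ge s(\theta_{k+1})-L\rho .$$

Put $r_k=r(\theta_{k+1})$ and

$$\vartheta=1-\frac{(1+M)\rho+\eta}{e_0+\eta}>0.$$

From (14) and $e(r_k)\ge e_0$,

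$$V\big(a_1(\theta_{k+1})-a_1(\theta_k)\big)\ge e(r_k)-(1+M)\rho\ge\vartheta\,\big(e(r_k)+\eta\big).$$

Both $p_k-\theta_{k+1}$ and $\theta_{k+1}-r_k$ lie in $[0,D]$. Hence (3) and (13) give

$$e(r_k)+\eta\ge\frac{e(p_k)}\gamma\ge\frac{s(p_k)}{\gamma L}=\frac{\theta_{k+1}-\theta_k}{\gamma L}.$$

Therefore

$$a_1(\theta_{k+1})-a_1(\theta_k)\ge\frac{\vartheta}{\gamma M}\,(\theta_{k+1}-\theta_k).$$

*Step 4: summation.* Adding these inequalities for $k<\bar k$ yields

$$\Delta\ge a_1(\theta_{\bar k})-a_1(0)\ge\frac{\vartheta\,(T-D)}{\gamma M}.$$

Thus $\vartheta\le\gamma M\Delta/(T-D)=1-1/\kappa$. By the definition of $\vartheta$, this means $e_0+\eta\le\kappa((1+M)\rho+\eta)$, which implies (5). ∎

### C. Proof of Theorem 1

Assumptions 1 and 3 imply that $e=|x-\xi|$ satisfies $|\dot e|\le\Lambda e+\delta$ almost everywhere. Hence, for all $t$ and $r$,

$$e(t)\le e^{\Lambda|t-r|}\big(e(r)+\delta|t-r|\big). \tag{15}$$

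So (3) holds with $\gamma=e^{2\Lambda D}$ and $\eta=2D\delta$. Lemma 2 gives a time $r\in[-D,T]$ with

$$e(r)\le\kappa\big((1+M)\rho+2D\delta\big).$$

Applying (15) from this time gives (6). ∎

### D. Proof of Theorem 2

Suppose that $\tilde x=x-\xi\ne0$. Extend $\tilde x$ to all times by $\dot{\tilde x}=A\tilde x$, and put $\varphi=|C\tilde x|^2$.

Let $W>0$ be the observability Gramian on $[0,1]$, so that $\int_r^{r+1}\varphi=\tilde x(r)^\top W\tilde x(r)>0$. Choose $\Lambda\ge0$ with

$$e^{2\Lambda}>\|e^A\|^2\,\lambda_{\max}(W)/\lambda_{\min}(W).$$

Then $\int_{r+1}^{r+2}\varphi<e^{2\Lambda}\int_r^{r+1}\varphi$ for every $r$. Consequently $\psi=\dot\varphi-2\Lambda\varphi$ cannot be nonnegative throughout an interval of length $2$. In particular, $\psi\not\equiv0$.

The function $\psi$ is linear in $\tilde x\otimes\tilde x$, whose dynamics have the matrix $A\otimes I+I\otimes A$. If $A$ is $m\times m$, then $\psi$ solves a scalar linear equation of order $m^2$ with real characteristic roots. By repeated use of Rolle's theorem, it has at most $m^2-1$ real zeros.

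Put $\gamma=e^{2\Lambda D}$, take $T>\max\{2,\,D+\gamma M\Delta\}$, and let $T^\circ=m^2(T+D)$. The interval $[-D,T^\circ]$ contains a closed interval of length $T+D$ on which $\psi$ has no zero. There $\psi<0$.

On this interval $\varphi>0$, because $\varphi=0$ would force $\dot\varphi=0$ and hence $\psi=0$. Moreover, $\psi<0$ shows that $e=\sqrt\varphi$ satisfies (3) with $\eta=0$. Lemma 2, shifted to this interval and with $\rho=0$, says that $e$ vanishes there. This is a contradiction. ∎

### E. Proof of Lemma 3

For a nominal solution $\xi$, let $\mathcal E(\xi)$ be the maximum of $|x-\xi|$ on $[t_j-T-D,\,t_j]$. This interval is contained in $[t_{j-1},t_j]$.

On $[t_j-T,t_j]$, the true and predicted emission times differ by at most $L\mathcal E(\xi)$. The speed bound and Theorem 1 give, respectively,

$$F_j(\xi)\le(1+M)\,\mathcal E(\xi)+\varepsilon,\qquad \mathcal E(\xi)\le K_1\big(F_j(\xi)+\varepsilon\big)+K_2\delta. \tag{16}$$

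Write $F^-=F_j(\xi^-)$ and $\sigma^*=d(x(t_j))$. By (16),

$$|\sigma^*-d(\xi^-(t_j))|\le LK_1F^-+L(K_1\varepsilon+K_2\delta).$$

Saturation does not increase the distance to $\sigma^*$. Hence some point of the grid (8) satisfies

$$|\sigma_k-\sigma^*|\le\frac{LK_1F^-}{2N}+L(K_1\varepsilon+K_2\delta).$$

At time $t_j-\sigma_k$, the distance between $\xi_k$ and $x$ is at most $\varepsilon+V|\sigma_k-\sigma^*|$. By (15),

$$\mathcal E(\xi_k)\le G\Big(\varepsilon+(T+D)\delta+\frac{MK_1F^-}{2N}+M(K_1\varepsilon+K_2\delta)\Big).$$

Since $F_j(\xi_{k^*})\le F_j(\xi_k)$, the two inequalities in (16) give

$$E_j\le\mathcal E(\xi_{k^*})\le K_1(1+M)\,\mathcal E(\xi_k)+2K_1\varepsilon+K_2\delta .$$

Finally, (15) and (16) give

$$F^-\le(1+M)e^{\Lambda h}(E_{j-1}+h\delta)+\varepsilon .$$

Combining the last three inequalities proves (10). ∎

### F. Proof of Theorem 3

By Lemma 3 and the choice of $N$,

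$$E_j\le e^{-\lambda h}E_{j-1}+(h+c_2)(\varepsilon+\delta).$$

Therefore

$$E_j\le e^{-\lambda t_j}E_0+\frac{h+c_2}{1-e^{-\lambda h}}\,(\varepsilon+\delta).$$

For $t\in[t_j,t_{j+1})$, inequality (15) gives $|x(t)-\hat x(t)|\le e^{\Lambda h}(E_j+h\delta)$. The claim follows. ∎

### G. Proof of Theorem 4

Put $E_j=|\tilde X(t_j)|$ and $\beta_j=|b-\hat b_j|$. The letter $c$ denotes constants with the dependence stated in the theorem.

*Step 1: pose error.* On $[t_{j-1},t_j]$, the true pose solves the equation with right-hand side (11), plus the disturbance $(\hat b_{j-1}-b-\mu)g(X)$. Its norm is at most $\bar g(\beta_{j-1}+\bar\mu)$.

Since $\Lambda=0$ for every value of $\hat b_{j-1}$, Lemma 3 applies with the same constants at every update. With $c_1/N\le\min\{1/8,\,1/h\}$ and $c_3=\bar g(1+c_2)$, it gives

$$E_j\le\tfrac18E_{j-1}+c_3\beta_{j-1}+c\,(\varepsilon+\bar\mu). \tag{17}$$

*Step 2: the noise-free path integral.* Let $\tau(t)=t-d(X(t))$ and $y_0=X\circ\tau$. The function $\tau$ is $(1+M)$-Lipschitz, so $y_0$ is $\ell$-Lipschitz. We claim that

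$$I_j(y_0)=\int_{\tau(t_{j-1})}^{\tau(t_j)}U\,dt. \tag{18}$$

For a pose, $\Theta(X)=g(X)^{-1}$. Hence (1) gives, for $r$ and $r'$ in either order,

$$\big(X(r')-X(r)\big)\,\Theta(X(r))=\int_r^{r'}U\,dt+O(|r'-r|^2).$$

Sum this over the values of $\tau$ at the points of a partition of $[t_{j-1},t_j]$. The oriented integrals telescope. The remainders tend to zero with the mesh, because $\tau$ is Lipschitz. The left side is a Riemann–Stieltjes sum for $I_j(y_0)$. This proves (18).

*Step 3: the effect of noise.* Every entry of $y_0$ is $\ell$-Lipschitz and lies in $[-\bar g,\bar g]$. Thus every entry of $Z$ is $\ell$-Lipschitz and lies within $\varepsilon$ of the corresponding entry of $y_0$. Integration by parts gives

$$I_j(Z)-I_j(y_0)=\int\dot y_0\big(\Theta(Z)-\Theta(y_0)\big)dt+\Big[(Z-y_0)\Theta(Z)\Big]_{t_{j-1}}^{t_j}-\int(Z-y_0)\frac{d}{dt}\Theta(Z)\,dt .$$

The map $\Theta$ is bounded and Lipschitz on matrices with entries in $[-\bar g,\bar g]$. Since $I_j(y_0)\in\mathcal U$ by (18), it follows that

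$$|\Pi I_j(Z)-I_j(y_0)|\le c\,\varepsilon .$$

*Step 4: bias error.* We have $|\hat\tau_j-\tau(t_j)|\le LE_j$. Also $\hat\tau_j-\hat\tau_{j-1}\ge h-D\ge h/2$, because $h\ge T+D>2D$. Substituting $U_m=U+b+\mu$ in (12), and using (18) and Step 3, gives

$$\beta_j\le\frac{2\bar UL}{h}\,(E_j+E_{j-1})+c\,(\varepsilon+\bar\mu). \tag{19}$$

*Step 5: contraction.* Put $W_j=E_j+4c_3\beta_j$. Since $h\ge32c_3\bar UL$, inequalities (19) and (17) give

$$\begin{aligned}
W_j&\le\tfrac54E_j+\tfrac14E_{j-1}+c\,(\varepsilon+\bar\mu)\\
&\le\tfrac{13}{32}E_{j-1}+\tfrac5{16}\,(4c_3\beta_{j-1})+c\,(\varepsilon+\bar\mu)\\
&\le\tfrac12W_{j-1}+c\,(\varepsilon+\bar\mu).
\end{aligned}$$

Hence $W_j\le2^{-j}W_0+c\,(\varepsilon+\bar\mu)$. On $[t_j,t_{j+1})$, the bias error equals $\beta_j$, and (15) gives

$$|\tilde X(t)|\le E_j+h\bar g\,(\beta_j+\bar\mu).$$

This proves the theorem. ∎
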